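# Polynomial Time Mode Selection and Exact Learning for Coherent Linear Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mode selective linear grammar (MSLG) is unambiguous. It is also *coherent*: membership queries cannot tell apart two contexts in which the same nonterminal occurs. We ask which of these properties makes a representative sample useful, and how much mode selectivity adds to coherence. We obtain the following answers. (1) Every coherent linear grammar of size $n$, even an ambiguous one, can be converted in polynomial time to an MSLG of size $O(n^3)$. (2) The exponent 3 is optimal. (3) A representative sample of any coherent linear grammar suffices for exact learning in polynomial time via membership queries, although it need not be representative for any MSLG. (4) If each nonterminal may have two kinds of contexts instead of one, exponentially many queries are needed, even for unambiguous right linear grammars.

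## 1. Introduction

In this paper, we determine the cost of selecting modes for a linear grammar whose nonterminals can be observed by membership queries. Tajima, Kotani and Terada [10] introduced *mode selective linear grammars* (MSLGs), in which the end letters of the remaining word determine the next rule. Extending Angluin's result for finite automata [1], they learn MSLGs from membership queries and a set of representative samples (RS), in time polynomial in the input and in the cost of comparing two MSLGs.

They draw two consequences from their Lemma 4. An MSLG is unambiguous, and a nonterminal can be observed by membership queries in any one of its contexts. Their learner merges contexts which give the same answers, so contexts of one nonterminal are never separated. We call a linear grammar *coherent* if it has this last property. Such a grammar may be ambiguous, and the side from which it must generate a word may depend on letters deep inside the word.

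It is natural to ask for a converse. Can the modes of a coherent grammar always be selected, and at what cost? Is it coherence or unambiguity that makes an RS useful? Over a fixed alphabet, the answers are as follows.

(1) A coherent linear grammar of size $n$ can be converted in polynomial time to an MSLG of size $O(n^3)$ (Theorem 7).

(2) Size $\Omega(n^3)$ is necessary in the worst case (Theorem 9).

(3) From an RS of any coherent linear grammar and membership queries, an MSLG for its language can be found in polynomial time (Theorem 14).

(4) Statement (3) fails for unambiguous grammars, even if the contexts of each nonterminal fall into only two classes (Theorem 16).

Up to minor conventions, MSLGs are the deterministic biautomata of Jirásková and Klíma [5] and the deterministic two-head automata studied by Nagy [7]. The closest earlier result to (1) is Nagy's characterization of these languages by finitely many classes of contexts. It requires the contexts to split every word exactly once and never to cross, so that a deterministic order of reading is already given. We assume neither condition. Shapiro [8] removes nondeterminism from two-tape automata in the special setting of groups. We know of no earlier bound of the kind in (1) or (2).

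Coherence is weaker than the c-determinism of Shirakawa and Yokomori [9], under which a nonterminal must generate *all* words that fit its contexts. For a c-deterministic linear grammar, one letter at each end is enough to choose a rule. Coherence also holds for every grammar of a substitutable language [3]. It is dual to the congruential condition of Clark [2], for which Kanazawa and Kappé [6] proved equivalence decidable.

Zakharov [11] gave a polynomial time equivalence test for deterministic biautomata, which addresses the comparison cost left open in [10]. What is new in (3) is that the sample may come from a nondeterministic grammar.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet and $\sigma$ the empty word. All languages are subsets of $\Sigma^+$. A prefix, suffix or factor of a word may be empty or the whole word. We write $|w|_a$ for the number of occurrences of $a$ in $w$, and $L^R$ for the reversal of $L$.

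A *linear grammar* $G=(N,\Sigma,P,S)$ has rules of the forms $A\to aBb$, $A\to aB$, $A\to Bb$ and $A\to a$. The language generated from $A$ is $L_G(A)$, and $L(G)=L_G(S)$. Except in the normal MSLGs defined below, we assume that every nonterminal occurs in a derivation of some word. A finite set $Q\subseteq L(G)$ is an *RS* of $G$ if every rule is used in some derivation of a word of $Q$. Its total length is denoted by $\|Q\|$. A *membership query* asks whether a given word is in the target language.

A *context* is a pair $(u,v)\in\Sigma^*\times\Sigma^*$. The *quotient* of a language $L$ by $(u,v)$ is
$$L\langle u,v\rangle=\{z\in\Sigma^+\mid uzv\in L\}.$$
We have $L\langle\sigma,\sigma\rangle=L$ and
$$(L\langle u,v\rangle)\langle x,y\rangle=L\langle ux,yv\rangle. \tag{1}$$
If $S\Rightarrow^* uAv$, we say that $(u,v)$ is a *context of $A$*, and that it is *derivable*.

A linear grammar is an *MSLG* if, for all $A\in N$ and $a,b\in\Sigma$, it has in total at most one rule of the forms $A\to aBb$, $A\to aB$, $A\to Bb$ with $B\in N$. This restates the definition in [10].

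An MSLG $H$ is *normal* if each nonterminal is *left* or *right*. A left nonterminal $A$ has one rule $A\to a\,A[a]$ for each $a\in\Sigma$, where $A[a]$ is a nonterminal. A right nonterminal has one rule $A\to A[a]\,a$ for each $a$. All other rules have the form $A\to a$. Thus $L_H(A[a])$ is $L_H(A)\langle a,\sigma\rangle$ if $A$ is left, and $L_H(A)\langle\sigma,a\rangle$ if $A$ is right.

**Definition 1** A finite family $\mathcal C$ of languages is *closed* if every $K\in\mathcal C$ has at least one of the following two *modes*.

- Left: $K\langle a,\sigma\rangle\in\mathcal C$ for all $a\in\Sigma$.
- Right: $K\langle\sigma,a\rangle\in\mathcal C$ for all $a\in\Sigma$. □

**Lemma 2** The language of an MSLG $G$ with $s$ nonterminals belongs to a closed family with at most $(|\Sigma|+1)s+1$ members.

Proof: Start with $\emptyset$ and all languages $L_G(A)$. No nonterminal has both a rule $A\to aB$ and a rule $A\to Cb$. Suppose that $A$ has none of the second form, the other case being symmetric. Add $K=L_G(A)\langle a,\sigma\rangle$ for each $a$, so that $L_G(A)$ has the left mode.

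If there is a rule $A\to aB$, then $K=L_G(B)$. Otherwise $K\langle\sigma,b\rangle$ is $L_G(B)$ when there is a rule $A\to aBb$, and is empty when there is none. In this case $K$ has the right mode. □

## 3. Coherent Linear Grammars

We define coherence and show that the cost of converting a coherent grammar to an MSLG is cubic.

### 3.1 Definitions and Properties

**Definition 3** Let $G$ be a linear grammar and $L=L(G)$. We call $G$ *$k$-coherent* if, for each nonterminal $A$, the contexts of $A$ give at most $k$ different quotients of $L$. A 1-coherent grammar is called *coherent*, and the quotient belonging to $A$ is then denoted by $K_A$. □

We always have $L_G(A)\subseteq K_A$, but equality is not required.

**Lemma 4** Every MSLG is coherent. Every linear grammar generating a substitutable language is coherent.

Proof: A rule $A\to xBy$ of an MSLG is the only rule of $A$ which can start a derivation of a word in $x\Sigma^+y$. Hence $L_G(A)\langle x,y\rangle=L_G(B)$. By (1) and induction, every context of $A$ has the quotient $L_G(A)$.

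A language is *substitutable* [3] if any two of its quotients that share a word are equal. The quotients of all contexts of $A$ contain the nonempty set $L_G(A)$, so they are equal. □

**Example 5** The rules $S\to aA\mid Ab$ and $A\to aA\mid bA\mid a\mid b$ form an ambiguous coherent grammar with $K_A=\{a,b\}^+$. Both rules of $S$ are needed. Hence an equivalent MSLG cannot be obtained by deleting rules. □

A rule $A\to xBy$ with $|xy|\geq2$ can be split into a chain of rules which generate one letter each, using fresh nonterminals. The contexts of a fresh nonterminal are $(ux',y'v)$, where $x',y'$ are fixed and $(u,v)$ is a context of $A$. By (1), splitting preserves coherence. It also preserves unambiguity and every RS, and it at most doubles the number of rules of a linear grammar.

From now on, $G$ is a coherent grammar in which **every rule generates exactly one letter**, and $L=L(G)$. We call a context $(u,v)$

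- *left-waiting* if $(u,v')$ is derivable for no suffix $v'$ of $v$,
- *right-waiting* if $(u',v)$ is derivable for no prefix $u'$ of $u$, and
- *leading* if it is derivable, but $(u,v')$ is derivable for no suffix $v'\neq v$ of $v$.

In a left-waiting context, no derivation can complete $u$ without going beyond $v$. In a leading context, $u$ is completed with as little of $v$ as possible.

**Lemma 6** The following hold for every context $(u,v)$ and every $a\in\Sigma$.

(i) If $(u,v)$ is left-waiting and right-waiting, then $L\langle u,v\rangle=\emptyset$.

(ii) If $u=u'x$ and $(u',v)$ is a context of $B$, then $L\langle u,v\rangle=K_B\langle x,\sigma\rangle$. If $v=yv'$ and $(u,v')$ is a context of $B$, then $L\langle u,v\rangle=K_B\langle\sigma,y\rangle$.

(iii) If $(u,v)$ is left-waiting, then $(u,av)$ is left-waiting or leading.

(iv) If $(u,v)$ is leading, then $(ua,v)$ is left-waiting or leading.

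Proof: (i) Suppose that $uzv\in L$ with $z\neq\sigma$. Along a derivation of this word, the sentential forms $u'Av'$ gain one letter at a time, and the last of them has at least $|u|+|v|$ terminals. Take the first one with $|u'|=|u|$ or $|v'|=|v|$. Then $u'$ is a prefix of $u$ and $v'$ is a suffix of $v$, which contradicts one of the two assumptions.

(ii) This follows from (1).

(iii) Every suffix of $av$ other than $av$ is a suffix of $v$.

(iv) Suppose that $(ua,v')$ is derivable for a suffix $v'\neq v$ of $v$. Just before it generates this $a$, the derivation is in a context $(u,v'')$ where $v''$ is a suffix of $v'$. Then $(u,v)$ is not leading. □

### 3.2 Selecting Modes

We read from the left in a leading context, and from the right in a left-waiting context. The context $(\sigma,\sigma)$ is leading, so by Lemma 6 (iii) and (iv) no other contexts arise. We give each such context a *key*, breaking ties in any fixed way.

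- If $(u,v)$ is leading, its key is a nonterminal $A$ of which it is a context.
- If it is left-waiting but not right-waiting, its key is a pair $(x,B)$ such that $u=u'x$ and $(u',v)$ is a context of $B$. Here $x\neq\sigma$.
- If it is both left-waiting and right-waiting, its key is $\bot$.

The quotients in these cases are $K_A$, $K_B\langle x,\sigma\rangle$ and $\emptyset$. Hence *contexts with the same key have the same quotient*. The algorithm in **Fig. 1** stores one context for each key that it meets, and uses the keys as nonterminals.

```
Algorithm 1
INPUT : a coherent linear grammar G;
OUTPUT: a normal MSLG H;
begin
  store (σ, σ) under its key, the start symbol of H;
  while a key X with stored context (u, v) is unprocessed do
    for all a ∈ Σ do
      if (u, v) is leading
        r := (ua, v);  add the rule X → a key(r);
      else
        r := (u, av);  add the rule X → key(r) a;
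      fi
      if nothing is stored under key(r), store r there;
      if uav ∈ L(G), add the rule X → a;
    done
  done
end.
```

**Fig. 1** The mode selection algorithm.

**Theorem 7** If $G$ has $n$ nonterminals, Algorithm 1 outputs in polynomial time a normal MSLG for $L$ with at most
$$\tfrac12|\Sigma|\,n^2(n+1)+n+1$$
nonterminals.

Proof: At most $n$ leading contexts are stored. Let $u_1=\sigma,u_2,u_3,\ldots$ be their left components, in the order of storing. A left component changes only when a leading context is processed, and then it gains one letter. By induction, every stored context except the first has a left component $u_ia$, where the $i$-th leading context was stored earlier. In particular, $|u_i|\leq i-1$.

In a key $(x,B)$, the word $x$ is therefore a nonempty suffix of some $u_ia$. There are at most $|\Sigma|(1+2+\cdots+n)$ such words and $n$ choices of $B$. Adding the keys in $N\cup\{\bot\}$ gives the bound.

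Each stored context except the first is one letter longer than an earlier one. Its length is thus less than the number of keys. To compute the key of $(u,v)$, we tabulate, for each prefix $u'$ of $u$ and suffix $v'$ of $v$, the nonterminals of which $(u',v')$ is a context. Dynamic programming does this in polynomial time, and membership in $L(G)$ can also be tested in polynomial time.

Finally, let $(u,v)$ be stored under $X$. We show that $z\in L_H(X)$ iff $z\in L\langle u,v\rangle$, by induction on $|z|$ for all $X$ together. For $|z|=1$ this holds by construction.

Let $|z|\geq2$. Suppose that $X$ is left, and write $z=az'$. The context stored under $X[a]$ has the same key as $(ua,v)$, and hence the same quotient. Thus
$$az'\in L_H(X)\iff z'\in L_H(X[a])\iff z'\in L\langle ua,v\rangle\iff az'\in L\langle u,v\rangle.$$
The case of a right nonterminal is symmetric. For the start symbol we obtain $L(H)=L$. □

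**Corollary 8** Coherent linear grammars and MSLGs generate the same languages. Given a coherent linear grammar, and in particular any linear grammar for a substitutable language, one can construct MSLGs for its language and for the complement in polynomial time. Equivalence of coherent linear grammars is decidable in polynomial time.

Proof: Apply Lemma 4 and Theorem 7. A normal MSLG is complemented in $\Sigma^+$ by complementing its set of rules of the form $A\to a$. For equivalence, apply Lemma 11 below to the disjoint union of the two normal MSLGs. □

### 3.3 A Matching Lower Bound

**Theorem 9** For every $n\geq2$, there is an unambiguous coherent linear grammar $G_n$ with $O(n)$ rules over five letters such that every MSLG for $L(G_n)$ has at least $n^3/12$ nonterminals.

Proof: Let $M_n$ consist of the words
$$a^n\,b^i\,d\;s\;c^m\,b^j\,c^m\,e\;b^j\,a^k$$
with $1\leq i,j\leq n$, $m\geq1$, $s\in\{a,b\}^*$, $|s|_a=k$ and $|s|_b\equiv0 \pmod n$. Let $L_n=M_n\cup M_n^R$.

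A grammar can guess which end carries the letter $d$. We show that an MSLG can be made to reach the letter $e$ first. It must then remember $j$, a count of $a$'s and a count of $b$'s at the same time.

*The grammar.* Put $U_0=S$, $V_0=U_n$, $X_0=T_0$ and $Z_0=\sigma$. For $1\leq i\leq n$, $1\leq h<n$ and residues $r$ modulo $n$, take the rules
$$
\begin{aligned}
&U_{i-1}\to aU_i, && V_{i-1}\to bV_i, && V_i\to dT_0,\\
&T_r\to aT_ra, && T_r\to bT_{r+1}, && X_{i-1}\to X_ib,\\
&X_i\to cY_ice, && Y_i\to cY_ic\mid bZ_{i-1}, && Z_h\to bZ_{h-1}.
\end{aligned}
$$
They generate $M_n$ unambiguously. Add a mirror copy which shares only $S$, and split the long rules. The result $G_n$ has $O(n)$ rules and generates $L_n$. It is unambiguous, because $d$ precedes $e$ in the words of $M_n$ and follows it in the words of $M_n^R$.

*Coherence.* By symmetry, and since splitting preserves coherence, it suffices to check the displayed nonterminals. Each $U_i$ and $V_i$ has only one context. The contexts of the other nonterminals begin with some $a^nb^id$, so only words of $M_n$ contribute to their quotients.

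A context of $T_r$ is $(a^nb^ids,\,a^{|s|_a})$ with $|s|_b\equiv r$. Its quotient is
$$\{s'c^mb^jc^me\,b^ja^{|s'|_a}\mid s'\in\{a,b\}^*,\ |s'|_b\equiv-r,\ m\geq1,\ 1\leq j\leq n\},$$
which depends only on $r$. The contexts of $X_j$ are $(u,b^jv)$ with $(u,v)$ a context of $T_0$, so (1) applies. Every context of $Y_j$ has the quotient $\{c^tb^jc^t\mid t\geq0\}$. Every context of $Z_h$ has the quotient $\{b^h\}$. Hence $G_n$ is coherent.

*The bound.* Let $\mathcal C$ be a closed family containing $L_n$, and fix one mode for each member. Two infinite words $\alpha$ and $\beta$ determine a *run*, which is a sequence of contexts starting at $(\sigma,\sigma)$. If $L_n\langle u,v\rangle$ has the left mode, the next letter of $\alpha$ is appended to $u$. Otherwise the next letter of $\beta$ is prepended to $v$. All quotients along a run belong to $\mathcal C$.

For $1\leq j\leq n$, consider the run with $\alpha=\beta=a^nb^jeccc\cdots$. One side takes its letter $e$ first. Since $L_n=L_n^R$, we may mirror $\mathcal C$ and its modes if necessary. So we assume that this is the right side for at least $n/2$ values of $j$.

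Fix such a $j$, and let $0\leq p\leq n$ and $0\leq r<n$. Put $u^*=a^nb^jd\,a^pb^r$, and replace $\alpha$ by $u^*ccc\cdots$. The run is unchanged up to the step at which the right side takes $e$, since the left side has then taken only a prefix of $a^nb^j$. From that step on, the right component has the form $v_m=c^me\,b^ja^n$ with $m\geq0$.

Let $u$ be a prefix of $u^*$. The quotient $L_n\langle u,v_m\rangle$ is nonempty. Each of its words has the form $x\,c^tb^jc^{t-m}$, where $x$ contains no $c$ and $t\geq\max(m,1)$. Such a word determines $m$, so for fixed $u$ these quotients are pairwise different. As $\mathcal C$ is finite, the run cannot keep the left component $u$ forever.

The run therefore reaches a context $(u^*,v_m)$, whose quotient is
$$\{s\,c^tb^jc^{t-m}\mid s\in\{a,b\}^*,\ |s|_a=n-p,\ |s|_b\equiv-r,\ t\geq\max(m,1)\}.$$
Any word of this set determines $j$, $p$ and $r$. Hence $|\mathcal C|\geq n^2(n+1)/2$. By Lemma 2, an MSLG for $L_n$ has at least $(n^3+n^2-2)/12\geq n^3/12$ nonterminals. □

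## 4. The Exact Learning Algorithm

In this section, $G$ is unknown. The learner is given $\Sigma$ and a finite set $Q\subseteq L$ such that every nonterminal of $G$ occurs in some derivation of a word of $Q$. Every RS of $G$ has this property.

Such a sample need not be an RS in the sense of [10]. Each rule of $G_n$ is used for a word of length $O(n)$, so $G_n$ has an RS of total length $O(n^2)$. In an MSLG, a word $w$ has one derivation, which uses at most $|w|$ rules. By Theorem 9, every RS of every MSLG for $L_n$ has total length at least $n^3/12$.

### 4.1 Candidates for Nonterminals

The learner cannot run Algorithm 1, since it does not know which contexts are leading. We construct a different closed family, whose members can be named using the sample alone.

Let $F$ consist of the factors of the words of $Q$ and the letters of $\Sigma$. Both $F$ and $F^3=FFF$ are closed under taking factors. Put
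$$
\begin{aligned}
R_0&=\{(u,v)\mid uzv\in Q\text{ for some }z\in\Sigma^+\},\\
R&=\{(ux,v),\ (u,xv)\mid (u,v)\in R_0,\ x\in F^3\}\cup\{\bot\},
\end{aligned}
$$
where $\bot$ is a dummy context with $L\langle\bot\rangle=\emptyset$. The set $R$ can be computed in time polynomial in $\|Q\|$ and $|\Sigma|$.

**Lemma 10** There is a closed family $\mathcal C$ with $L\in\mathcal C\subseteq\{L\langle r\rangle\mid r\in R\}$.

Proof: For each nonterminal $A$, fix a context $(u_A,v_A)\in R_0$ of $A$. Let $\mathcal C=\mathcal C_1\cup\mathcal C_2$, where

- $\mathcal C_1$ consists of $\emptyset$ and all $K_A\langle x,\sigma\rangle$ and $K_A\langle\sigma,x\rangle$ with $A\in N$ and $x\in F$;
- $\mathcal C_2$ consists of all $L\langle u,v\rangle$ such that $(u,v)$ is left-waiting with $u\in F^3$, or right-waiting with $v\in F^3$.

We have $L=K_S\in\mathcal C_1$. By Lemma 6 (i) and (ii), every nonempty member of $\mathcal C$ is $K_B\langle x,\sigma\rangle$ or $K_B\langle\sigma,x\rangle$ with $x\in F^3$. It is therefore the quotient of $L$ by $(u_Bx,v_B)$ or $(u_B,xv_B)$, and these contexts are in $R$.

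It remains to find the modes. The empty set has both. Let $K=K_A\langle x,\sigma\rangle$ with $x\in F$, and let $a\in\Sigma$. Then $K\langle a,\sigma\rangle=L\langle u_Axa,v_A\rangle$, and $u_Axa\in F^3$. If this context is left-waiting, its quotient is in $\mathcal C_2$. Otherwise, by Lemma 6 (ii), its quotient is $K_B\langle\sigma,y\rangle$ for a prefix $y$ of $v_A$, and this is in $\mathcal C_1$. Thus $K$ has the left mode.

Let $K=L\langle u,v\rangle$, where $(u,v)$ is left-waiting and $u\in F^3$. By Lemma 6 (iii), the context $(u,av)$ is left-waiting or derivable. Its quotient $K\langle\sigma,a\rangle$ is in $\mathcal C_2$ in the first case and in $\mathcal C_1$ in the second. Thus $K$ has the right mode.

The remaining members are treated symmetrically. □

### 4.2 Finding a Symmetric Difference

The learner needs a word which separates two languages. The decision part of the next lemma is due to Zakharov [11], and to Friedman and Greibach [4] for two-tape automata. We include a proof which produces the word.

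**Lemma 11** Let $H$ be a normal MSLG with nonterminals $A_0$ and $B_0$, and let $|x_0y_0|\leq1$. In polynomial time, one can either verify that $L_H(A_0)\langle x_0,y_0\rangle=L_H(B_0)$ or find a word in exactly one of these languages.

Proof: By symmetry, assume $y_0=\sigma$. Number the nonterminals $1,\ldots,h$.

A pair $(x,A)$ denotes the language $L_H(A)\langle x,\sigma\rangle$. We *reduce* it by replacing $(ax',A)$ with $(x',A[a])$ as long as $A$ is left and the word is nonempty. This preserves the language. A reduced pair is a *term*. It is either a *variable* $(\sigma,A)$ with $A$ left, or a pair $(x,A)$ with $A$ right.

The *left $a$-successor* of a term $(x,A)$ is the reduction of $(xa,A)$. If the term is not a variable, its *right $a$-successor* is the reduction of $(x,A[a])$. These denote the quotients of its language by $(a,\sigma)$ and $(\sigma,a)$, respectively.

We keep a list of unordered pairs of terms, without repetitions. Its first entry consists of the reductions of $(x_0,A_0)$ and $(\sigma,B_0)$. Each entry $\{s,t\}$ with $s\neq t$ is processed once, as follows.

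(a) If a single letter separates the languages of $s$ and $t$, stop.

(b) If neither term is a variable, add the pair of their right $a$-successors for every $a$.

(c) Otherwise let $s$ be the variable with the largest number in the pair. If $s$ has no *partner* yet, make $\pi(s)=t$ its partner and add the pair of left $a$-successors of $s$ and $t$ for every $a$. If $s$ already has a partner, add $\{\pi(s),t\}$.

The word in a term can grow only when a partner is assigned, which happens at most $h$ times. Hence all these words are suffixes of at most $|\Sigma|h+1$ words, each of length at most $h+1$. The list therefore has polynomial size.

Suppose that we stop in (a). A word separating any entry but the first yields a word, at most one letter longer, which separates an earlier entry. For a pair of successors, we attach the letter $a$. For $\{\pi(s),t\}$, the same word separates $\{s,t\}$ or $\{s,\pi(s)\}$, and parsing tells us which. We thus obtain in polynomial time a word separating the first entry.

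Suppose that we never stop in (a), but some entry is separated. Let the *rank* of an entry be the largest number of a variable in it, or 0 if there is none. Choose an entry $\{s,t\}$ and a separating word $z$ with $|z|$ least and, subject to this, with least rank. Then $|z|\geq2$.

The word $z$ separates no entry whose successors were added, since a shorter word would separate one pair of successors. Hence $\{s,t\}$ was processed in (c) when $s$ already had a partner, and $z$ does not separate $\{s,\pi(s)\}$. So $z$ separates $\{\pi(s),t\}$. This entry has smaller rank, a contradiction. □

### 4.3 The Algorithm

We call $(a,\sigma)$ a *left step* and $(\sigma,a)$ a *right step*. For a step $\theta=(x,y)$, put $(u,v)\theta=(ux,yv)$ and $\bot\theta=\bot$. Let $R'$ consist of $R$ and all $r\theta$ with $r\in R$. For a finite set $W\subseteq\Sigma^+$ and $r,r'\in R'$, define
$$r\equiv_W r'\iff L\langle r\rangle\cap W=L\langle r'\rangle\cap W.$$
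This relation is computed by membership queries.

A set $C\subseteq R$ is *$W$-closed* if each $r\in C$ has a side such that, for every step $\theta$ of that side, $r\theta\equiv_W r'$ for some $r'\in C$. A union of $W$-closed sets is $W$-closed. The largest one is found by starting from $R$ and repeatedly deleting elements which have no such side.

From a $W$-closed set $C$ we build a normal MSLG $H$ with nonterminal set $C$. For each $r$ we choose one such side, and for each step on that side we choose one such $r'$ as $r[a]$. We add the rule $r\to a$ iff $a\in L\langle r\rangle$. The start symbol is $(\sigma,\sigma)$.

The algorithm in **Fig. 2** tests every alternative rule against this one selection. The idea of testing single alternatives comes from the base grammars of [10].

```
Algorithm 2
INPUT : a sample Q;
OUTPUT: a normal MSLG H;
begin
  compute R;  W := Σ;
  repeat
    compute ≡_W and the largest W-closed set C;
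    if (σ, σ) ∉ C, output failure and terminate;
    build H from C;
    for all r, r' ∈ C and all steps θ with rθ ≡_W r' do
      test L_H(r)<θ> = L_H(r') by Lemma 11;
    done
    if all tests succeed, output H and terminate;
    take a failed test, with step (x, y) and separating word z;
    add all nonempty factors of xzy to W;
  until (forever)
end.
```

**Fig. 2** Learning from a sample of a coherent grammar.

### 4.4 Termination and Time Complexity

**Lemma 12** Algorithm 2 never outputs failure. If it outputs $H$, then $L(H)=L$.

Proof: Take $\mathcal C$ from Lemma 10, and let $R^*=\{r\in R\mid L\langle r\rangle\in\mathcal C\}$. This set contains $(\sigma,\sigma)$ and is $W$-closed for every $W$. Hence $R^*\subseteq C$, which proves the first claim.

Suppose that all tests succeed. We show by induction on $|z|$ that $z\in L_H(r)$ iff $z\in L\langle r\rangle$, for all $r\in R^*$. For $|z|=1$ this holds by construction.

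Let $|z|\geq2$. By symmetry, assume that $L\langle r\rangle$ has the left mode in $\mathcal C$, and write $z=az'$ and $\theta=(a,\sigma)$. There is an $r'\in R^*$ with $L\langle r'\rangle=L\langle r\theta\rangle$. The test for $r,r',\theta$ was made, whichever side $H$ chose for $r$. Hence
$$az'\in L_H(r)\iff z'\in L_H(r')\iff z'\in L\langle r'\rangle\iff az'\in L\langle r\rangle.$$
Taking $r=(\sigma,\sigma)$ gives $L(H)=L$. □

**Lemma 13** Each enlargement of $W$ strictly refines $\equiv_W$ on $R'$.

Proof: Let the test for $r,r'$ and $\theta=(x,y)$ fail with the word $z$. Suppose that the enlarged set $W'$ induces the same relation as $W$.

We claim that $L_H(p)$ and $L\langle p\rangle$ agree on every nonempty factor $w$ of $xzy$, for all $p\in C$. For $|w|=1$ this holds by construction. Otherwise suppose that $p$ is left, and write $w=aw'$. We have $p[a]\equiv_{W'}p\,(a,\sigma)$ and $w'\in W'$. By induction,
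$$w\in L_H(p)\iff w'\in L\langle p[a]\rangle\iff w\in L\langle p\rangle.$$
The case of a right nonterminal is symmetric.

By the claim and $r\theta\equiv_{W'}r'$, we obtain
$$xzy\in L_H(r)\iff z\in L\langle r\theta\rangle\iff z\in L\langle r'\rangle\iff z\in L_H(r').$$
This contradicts the choice of $z$. □

**Theorem 14** Let $G$ be a coherent linear grammar. Given membership queries for $L(G)$ and a sample $Q$ as above, in particular any RS of $G$, Algorithm 2 outputs an MSLG for $L(G)$ in time polynomial in $\|Q\|$ and $|\Sigma|$.

Proof: By Lemma 13, there are at most $|R'|$ rounds. Each $H$ has at most $|R|$ nonterminals. By Lemma 11, the time for the tests and the lengths of the words added to $W$ are polynomial in $|R|$ and $|\Sigma|$. The output is correct by Lemma 12. □

The sampling argument of [10] now gives exact identification from random examples.

**Corollary 15** Let $G$ have $n$ nonterminals. Suppose that, for each of them, a random example has a derivation through it with probability at least $d>0$. Then $L$ is exactly learnable with probability at least $1-\delta$ from $\lceil d^{-1}\ln(n/\delta)\rceil$ independent examples and membership queries. The time is polynomial in $|\Sigma|$ and the total length of the examples.

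Proof: Let $Q$ be the set of positive examples among the $m$ drawn. Some nonterminal is missed with probability at most $n(1-d)^m\leq\delta$. Otherwise Theorem 14 applies. The time bound holds for every $Q$, since Lemma 13 makes no assumption on the sample. □

## 5. Samples of Unambiguous Grammars

We show that coherence in Theorem 14 can be replaced neither by unambiguity nor by 2-coherence, nor by both together.

**Theorem 16** For every $m\geq2$, there are right linear grammars $G_w$ ($w\in\{0,1\}^m$) over seven letters, and a set $Q_m$ of $O(m)$ words of length $m+2$, with the following properties.

(i) Each $G_w$ is unambiguous and 2-coherent, has $O(m)$ rules, and has $Q_m$ as an RS.

(ii) Suppose that a learner, possibly randomized, is given $Q_m$ and asks at most $t$ membership queries. Then for some $w$ it identifies $L(G_w)$ with probability at most $(t+1)/2^m$.

Proof: Let $\Delta=\{0,1,\ast\}$, and let $\Gamma$ consist of $0$, $1$ and four letters $[q,p]$ with $q,p\in\{0,1\}$. Write $w=w_1\cdots w_m$ and $\bar w_i=1-w_i$. For $1\leq i\leq m$ and $p,q,p',q'\in\{0,1\}$, the rules of $G_w$ are
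$$
\begin{aligned}
&S\to p\,A^0_{pq}, && S\to \ast\,A^0_{pp},\\
&A^{i-1}_{pq}\to w_i\,A^i_{pq}, && A^{i-1}_{pq}\to[q,p']\,A^i_{p'q'}, \qquad A^{i-1}_{p0}\to\bar w_i\,A^i_{0q'},\\
&A^m_{pq}\to q, && A^m_{pq}\to\ast\quad(p\neq q).
\end{aligned}
$$

All generated words lie in $D=\Delta\Gamma^m\Delta$. In a word of $D$, call the first and last letters *delimiters*, and also the $i$-th inner letter whenever it differs from $w_i$. In a derivation, the subscript $pq$ is constant between two consecutive delimiters. It is constrained only by these two letters.

- The left delimiter prescribes $p$, unless it is $\ast$, which prescribes $p=q$.
- The right delimiter prescribes $q$, unless it is $\ast$, which prescribes $p\neq q$.

There is exactly one solution unless both are $\ast$, and then there is none. Hence $G_w$ is unambiguous and
$$L(G_w)=D-\{\ast w\ast\}.$$
A context of $A^i_{pq}$ is $(u,\sigma)$ with $u\in\Delta\Gamma^i$. Its quotient is $\Gamma^{m-i}\Delta$ unless $u=\ast w_1\cdots w_i$. Thus $G_w$ is 2-coherent.

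Let $Q_m$ consist of the words of $D$ whose letters are all $0$ outside some three consecutive positions. Since $m+2\geq4$, none of them has $\ast$ at both ends. So $Q_m\subseteq L(G_w)$ for every $w$.

Given a rule, put its letter at the position that it generates. If its left side has the subscript $pq$, put $[0,p]$ at the preceding position, or $p$ if that position is the first. If its right side has a nonterminal with subscript $p'q'$, put $[q',0]$ at the following position, or $q'$ if that position is the last. Put $0$ elsewhere. This word is in $Q_m$, and the constraints above force its derivation to use the rule. This proves (i).

For (ii), fix the random choices of the learner, and answer its first $t$ queries according to $D$. For every $w$ such that $\ast w\ast$ is not among these queries, the same computation takes place on the target $L(G_w)$. Its output is correct for at most one such $w$. Hence the learner succeeds for at most $t+1$ words $w$. Averaging over its random choices proves (ii). □

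Each $L(G_w)$ is accepted by a deterministic finite automaton with $O(m)$ states, and is therefore easy to learn from an RS of that automaton. The difficulty comes only from the grammar that the sample represents.

## 6. Conclusions

We have shown that coherence is enough to select the modes of a linear grammar, and that the worst case cost is $\Theta(n^3)$. Of the two properties of MSLGs, it is also coherence that makes a representative sample useful.

- With one class of contexts per nonterminal, an RS and membership queries give exact learning in polynomial time, however ambiguous the grammar is.
- With two classes, exponentially many queries may be needed, even without ambiguity.

We leave open whether the exponent 3 can be lowered for substitutable languages, or when the complement also has a coherent grammar of size $n$.
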